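# STRICT IDENTIFIABILITY OF PARTIALLY MERGED LATENT CLASS MODELS WITH FEW RESPONSE LEVELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized latent class analysis returns item response functions that take only a few distinct values, or levels. Such functions form a null set, about which generic identifiability of the unrestricted model says nothing. In this paper, we ask how the number of levels affects the number of items needed to tell the classes apart. Suppose that there are $M$ classes and that each item has at most $L$ levels. We show that the model is identifiable, for all values of its parameters, once every two classes differ on a constant multiple of $L\log M/\log L$ items. This order is best possible for all $2\le L\le M$. More generally, an item with $L$ levels may be counted with weight $\log L/(L-1)$. The same order is needed for a nonsingular Fisher information, except when $L=2$, where three items per pair suffice. The proof rests on an isoperimetric inequality for subspaces under entrywise multiplication. The lower bounds are built from error-correcting codes.

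Key words: latent class analysis, partially merged pattern, identifiability, Fisher information, Hadamard extension

## 1. Introduction

In cognitive diagnosis, an item usually distinguishes some latent classes and treats others alike. Chen *et al.* (2017) call this structure a partially merged pattern, and estimate it by penalizing item response functions that have many distinct levels. Their model extends the binary skills model of Haertel (1989), where each item has two levels. Other estimators of the pattern are given by Bowers and Culpepper (2024) and Xu *et al.* (2026).

The consistency theory of Chen *et al.* (2017) assumes that the true parameter is identifiable within the unrestricted latent class model and has a nonsingular Fisher information there. The unrestricted model with $M$ classes is generically identifiable from $2\lceil\log_2M\rceil+1$ items (Allman *et al.*, 2009). However, merged parameters have measure zero and may lie in the exceptional set. Xu (2017) and Gu and Xu (2020) obtain identifiability under a given design matrix with order restrictions. Bowers and Culpepper (2024) treat a general fixed pattern, for generic values of its levels.

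Among conditions that hold for all values of the levels, Tahmasebi *et al.* (2018) show that $2M-1$ items suffice if each has $M$ distinct levels, and that $2M-2$ such items do not. Lovitz and Petrov (2023, Theorem 2) allow ties. For binary items, their theorem requires that every set $A$ of at least two classes have $2|A|-1$ items that are nonconstant on it. In particular, it is enough that every two classes differ on $2M-1$ items. Gordon and Schulman (2022) ask which patterns force the class-conditional distributions to be linearly independent, and prove that the same condition with $|A|-1$ items does so. These conditions need a number of items that is linear in $M$, however few levels the items have. That few levels can help is suggested by Chen and Moitra (2019). They show that mixtures with levels in $\{0,1/2,1\}$ are determined as distributions by moments of order $O(\log M)$, although their parameters need not be identified.

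In this paper, we ask the following question. *If each item has at most $L$ levels, on how many items must every two classes differ for the model to be identifiable?* We show that the answer is

$$\frac{L\log M}{\log L},$$

up to absolute constants, throughout the range $2\le L\le M$. At $L=M$ this is the order of the bound $2M-1$, and it is of smaller order whenever $L=o(M)$. Thus, for a given number of separating items per pair, merging levels improves the worst-case guarantee. The sufficient condition allows each item its own number of levels and involves neither a Q-matrix nor monotonicity. It also gives a new answer to the question of Gordon and Schulman (2022).

The rest of the paper is organized as follows. Section 2 introduces the model and the measures of separation. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains a discussion. The proofs are given in the appendix.

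## 2. Separation of Partially Merged Latent Classes

### 2.1. Latent Class Models and Response Levels

*The model.* There are $J$ binary items and $M\ge2$ classes. Class $m$ has proportion $\pi_m>0$ and responds positively to item $j$ with probability $c_{j,m}\in(0,1)$. The response vector $\mathbf R$ has distribution

$$p(\mathbf r)=\sum_{m=1}^M\pi_m\prod_{j=1}^Jc_{j,m}^{r_j}(1-c_{j,m})^{1-r_j},\qquad \mathbf r\in\{0,1\}^J. \tag{1}$$

We call $(\mathbf c,\boldsymbol\pi)$ *identifiable* if every latent class model with at most $M$ classes and the same distribution is obtained from it by relabeling the classes. No pattern is imposed on the competing model. Likewise, the Fisher information is taken with respect to $\pi_1,\dots,\pi_{M-1}$ and all $JM$ entries of $\mathbf c$.

*Levels and separation.* The *levels* of item $j$ are the distinct entries of $\mathbf c_j=(c_{j,1},\dots,c_{j,M})$, and $L_j$ is their number. Let

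$$\Delta(m,m')=\{j:c_{j,m}\ne c_{j,m'}\}$$

be the set of items that separate classes $m$ and $m'$. The *separation* and the *weighted separation* are

$$d(\mathbf c)=\min_{m\ne m'}|\Delta(m,m')|,\qquad D(\mathbf c)=\min_{m\ne m'}\sum_{j\in\Delta(m,m')}w(L_j),\qquad w(L)=\frac{\log L}{L-1}. \tag{2}$$

Logarithms are natural unless a base is shown. The function $w$ is decreasing and is less than one for $L\ge2$. Both $d(\mathbf c)$ and $D(\mathbf c)$ depend only on the partially merged pattern.

### 2.2. Interpolating Sets of Items

We multiply vectors in $\mathbb R^M$ entrywise. For a set $T$ of items, put $\mathbf c_T=\prod_{j\in T}\mathbf c_j$, with $\mathbf c_\emptyset=\mathbf 1$.

**Definition 1.** A set $G$ of items is *interpolating* if the vectors $\mathbf c_T$, $T\subseteq G$, span $\mathbb R^M$.

The matrix with these rows is the Hadamard extension of Gordon and Schulman (2022). It has the same row space as the $2^{|G|}\times M$ matrix of conditional probabilities of the responses to $G$. Hence $G$ is interpolating exactly when the $M$ conditional distributions of these responses are linearly independent.

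The link with identifiability is the following standard consequence of Kruskal (1977); see Allman *et al.* (2009). A proof is included in Appendix B.

**Proposition 1.** If there are three disjoint interpolating sets, then $(\mathbf c,\boldsymbol\pi)$ is identifiable and its Fisher information is positive definite.

**Remark 1.** A simple way to find such sets is to multiply factors that vanish on chosen levels. This device is familiar from Xu (2017), and from the bound of van Emde Boas and Kruyswijk for zero sums (see Alford *et al.*, 1994). Assign the nonconstant items to three groups at random. For each such item $j$ and each class $m$, choose a level $a_{j,m}\ne c_{j,m}$ uniformly. For a group $G$, the vector $\prod_{j\in G}(\mathbf c_j-a_{j,m}\mathbf 1)$ is nonzero at $m$. It is nonzero at another class $m'$ with probability at most $\exp\{-\frac13\sum_{j\in\Delta(m,m')}(L_j-1)^{-1}\}$. By a union bound, three disjoint interpolating sets exist if

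$$\sum_{j\in\Delta(m,m')}\frac1{L_j-1}\ge3\log(3M^2)\quad\text{for all }m\ne m'. \tag{3}$$

This asks for a separation of order $L\log M$, which at $L=M$ is worse than $2M-1$. The main task below is to gain the factor $\log L_j$ for every item.

## 3. Theoretical Properties

In this section, we first show that a weighted separation of order $\log M$ is sufficient, and then that the weights in (2) are of the best possible order. The first theorem concerns linear independence.

**Theorem 1.** If $D(\mathbf c)\ge700\log M$, then the set of all items is interpolating.

The proof is given in Appendix A. The idea is to start from one linear relation among the classes and delete items. Each deletion enlarges the space of relations, and an isoperimetric inequality bounds the rate of growth from below. Items with many levels are deleted mainly at the stage where they are most needed. The relations would then fill a whole coordinate subspace, which is impossible.

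The second theorem concerns identifiability.

**Theorem 2.** If $D(\mathbf c)\ge2400\log M$, then for every $\boldsymbol\pi$ the parameter $(\mathbf c,\boldsymbol\pi)$ is identifiable and its Fisher information is positive definite.

The proof is given in Appendix B.

**Remark 2.** Assumption A1 of Chen *et al.* (2017) keeps the parameters away from the boundary and orders the class proportions strictly. Under A1, the two conclusions of Theorem 2 give their assumptions A2 and A3. Their consistency theorems therefore apply whenever A1 holds and the true pattern satisfies $D(\mathbf c)\ge2400\log M$.

**Remark 3.** The identifiability statement also holds for items with any finite number of categories, where a level is a distinct conditional distribution. Score the categories of each item by numbers in $(0,1)$ so that distinct levels have distinct mean scores. Only finitely many hyperplanes of scores are excluded. The proof of Theorem 2, applied to the mean scores, gives three blocks of items with linearly independent conditional distributions, and Kruskal's theorem applies as before.

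The third theorem gives the matching counterexamples.

**Theorem 3.** Let $2\le L\le M$. There is a test with $M$ classes and at most $L$ levels per item such that

$$d(\mathbf c)\ge10^{-6}\,\frac{L\log M}{\log L}$$

and the following holds.

(i) If $L\ge3$, then for every $\boldsymbol\pi$ the parameter $(\mathbf c,\boldsymbol\pi)$ is not identifiable and its Fisher information is singular.

(ii) If $L=2$, then $(\mathbf c,\boldsymbol\pi)$ is not identifiable for some $\boldsymbol\pi$.

The proof is given in Appendix C. The Fisher information behaves differently in case (ii).

**Proposition 2.** If all items have at most two levels and $d(\mathbf c)\ge3$, then the Fisher information is positive definite. For every $M\ge2$, this fails for some such test with $d(\mathbf c)=2$.

The proof is given in Appendix D. Its mechanism is the known relation between codes of distance three and tangent spaces of secant varieties (Catalisano *et al.*, 2002).

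Let $d_{\rm id}(M,L)$ be the least integer $d$ such that every model with $M$ classes, at most $L$ levels per item and separation at least $d$ is identifiable. The number of items is unrestricted. Define $d_{\rm inf}(M,L)$ in the same way for positive definiteness of the Fisher information. Since $D(\mathbf c)\ge w(L)d(\mathbf c)$, the results above answer the question of Section 1.

**Corollary 1.** For all $2\le L\le M$,

$$10^{-6}\,\frac{L\log M}{\log L}<d_{\rm id}(M,L)\le2400\,\frac{L\log M}{\log L}.$$

The same bounds hold for $d_{\rm inf}(M,L)$ when $L\ge3$, whereas $d_{\rm inf}(M,2)=3$.

Theorem 3 also shows that any nonincreasing weight function for which Theorem 2 holds is at most a constant multiple of $w$.

## 4. Examples

### 4.1. Two Binary Skills Models with the Same Distribution

Let $\mathcal C\subseteq\mathbb F_2^J$ be a linear code and $\mathcal C^\perp$ its dual. Write $|\mathbf x|$ for the number of ones in a word $\mathbf x$. Consider the two models in Table 1.

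| | Classes | Proportions | Response probability for item $j$ |
|---|---|---|---|
| Model I | $\mathbf x\in\mathcal C$ | $\propto3^{-\lvert\mathbf x\rvert}$ | $0.4+0.4x_j$ |
| Model II | $\mathbf y\in\mathcal C^\perp$ | $\propto2^{-\lvert\mathbf y\rvert}$ | $0.5-0.3y_j$ |

Table 1. A binary skills model and its dual.

**Proposition 3.** Models I and II have the same response distribution.

This is the MacWilliams identity (MacWilliams and Sloane, 1977, Chapter 5), with weights chosen so that both sides are mixtures of probability distributions. The proof is given in Appendix C.

For example, let $\mathcal C$ consist of the words $(a,b,c,b+c,a+c,a+b)$ with $a,b,c\in\mathbb F_2$. Its dual is obtained by exchanging the two halves. Both models have six items, eight classes and separation three. Their class proportions are

$$\tfrac1{96}(81,3,3,3,3,1,1,1)\qquad\text{and}\qquad\tfrac1{27}(16,2,2,2,2,1,1,1).$$

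By Proposition 2, both have a nonsingular Fisher information, so a local check does not reveal the ambiguity. They also have equally many classes and levels. An information criterion that counts these gives them the same value on every data set.

### 4.2. The Social Anxiety Disorder Pattern

The model selected by Chen *et al.* (2017, Table 5) has $M=5$, at most three levels per item and separation four. The constant in Theorem 2 is far too large for so short a test, but Proposition 1 can be checked directly.

Each of $\{1,5,9\}$ and $\{2,7,10\}$ consists of two-level items that jointly separate all classes, so products of affine factors give every class indicator. In the set $\{3,8,11\}$, items 8 and 11 give the indicators of classes 2, 4 and 5 and of the pair $\{1,3\}$, which item 3 splits. All three sets are interpolating. Hence every model with this pattern is identifiable.

## 5. Discussions and Summary

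In this paper, we determine the order of the pairwise separation that guarantees identifiability of a partially merged latent class model. It is $L\log M/\log L$, which passes from $\log M$ for binary skills models to $M$ for unrestricted models. The number of levels, introduced by Chen *et al.* (2017) as a measure of complexity, thus also governs worst-case identifiability. For binary skills models there is an unbounded gap between the local and global requirements. With three or more levels, the two have the same order.

The results have three limitations. First, only the order is sharp. The constants are not optimized, and for tests of practical size, condition (3) or a direct use of Proposition 1 is preferable. Second, the lower bounds concern the worst pattern, and particular patterns may need much less separation. Third, we give no lower bound on the smallest eigenvalue of the Fisher information. Such a bound would have to involve the gaps between levels.

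# Appendix

We use the Chernoff bound in the following form. If $X$ is a sum of independent random variables in $[0,1]$ and $EX\ge\mu$, then

$$P\{X<(1-\eta)\mu\}\le e^{-\eta^2\mu/2},\qquad0<\eta<1. \tag{4}$$

## A. Proof of Theorem 1

*Proof.* Constant items may be discarded, so we assume $2\le L_j\le M$ for all $j$.

*Notation.* For a set $A$ of classes, $\mathbb R^A$ denotes the vectors in $\mathbb R^M$ that vanish outside $A$. Let $W\subseteq\mathbb R^A$ be a subspace and $W^\perp$ its orthogonal complement in $\mathbb R^A$. For $B\subseteq A$, let $W|_B$ be the image of $W$ under the coordinate projection onto $\mathbb R^B$. Put

$$r_W(B)=\dim W|_B,\qquad\partial_jW=\dim(W+\mathbf c_jW)-\dim W.$$

Elementary linear algebra gives

$$\dim(W\cap\mathbb R^B)=\dim W-r_W(A\setminus B)=|B|-r_{W^\perp}(B). \tag{5}$$

The *density* of $W$ on $A$ is $\delta=\dim W/|A|$. We call $W$ *balanced* on $A$ if $r_W(B)\ge\delta|B|$ for all $B\subseteq A$. By (5), this is equivalent to

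$$\dim(W\cap\mathbb R^B)\le\delta|B|\quad\text{for all }B\subseteq A, \tag{6}$$

and also to $W^\perp$ being balanced on $A$.

We need three lemmas, whose proofs are given in Appendix E.

**Lemma 1.** Let $W\subseteq\mathbb R^A$ be a subspace, and let $B_1,\dots,B_k$ be the nonempty level sets of $\mathbf c_j$ in $A$. Then

(a) $\partial_jW=\partial_jW^\perp\le\min\{\dim W,\dim W^\perp\}$;

(b) $\partial_jW\ge\partial_j(W|_B)+\partial_j(W\cap\mathbb R^{A\setminus B})$ for every $B\subseteq A$;

(c) $\partial_jW\ge r_W(B_\ell)+r_W(A\setminus B_\ell)-\dim W$ for every $\ell$;

(d) $(L_j-1)\,\partial_jW\ge\sum_\ell r_W(B_\ell)-\dim W$.

**Lemma 2.** Let $W\ne0$ be balanced on $A$ with density $\delta$. Let $x_j\ge0$ and $\Gamma$ satisfy $\sum_{j\in\Delta(m,m')}x_j/(L_j-1)\ge\Gamma$ for all distinct $m,m'\in A$. Then

$$\sum_jx_j\partial_jW\ge\Gamma(1-\delta)\dim W.$$

The next lemma is the isoperimetric inequality. It shows that subspaces of small density grow faster than Lemma 2 guarantees.

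**Lemma 3.** Let $W\ne0$ be balanced on some set with density $\delta\le1/2$, and define $\gamma$ by $M^\gamma=\max\{1,1/(4\delta)\}$. Then for all $x_j\ge0$,

$$\sum_jx_j\partial_jW\ge\frac{\dim W}6\,\min_{m\ne m'}\sum_{j\in\Delta(m,m')}\frac{x_jL_j^\gamma}{L_j-1}.$$

*Deleting one item.* For a set $S$ of items, let $\mathcal N(S)$ be the space of vectors orthogonal to every $\mathbf c_T$ with $T\cap S=\emptyset$. These are the linear relations among the classes after the items in $S$ are deleted. By definition,

$$\mathcal N(S)+\mathbf c_j\mathcal N(S)\subseteq\mathcal N(S\cup\{j\}),\qquad j\notin S. \tag{7}$$

Assume, contrary to the theorem, that $\mathcal N(\emptyset)\ne0$. Define

$$Z(S)=\min\frac{|A|-\dim W}{\dim W},$$

where the minimum is over all sets $A$ and all nonzero subspaces $W\subseteq\mathcal N(S)\cap\mathbb R^A$. The function $Z$ is nonincreasing in $S$. Since $\mathcal N(S)$ is orthogonal to $\mathbf 1$, we always have $W\ne\mathbb R^A$. Hence $1/M\le Z(S)\le M$.

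Fix $S$ and a minimizing pair $(A,W)$. Put $r=\dim W$, $s=\dim W^\perp$ and $z=\log Z(S)=\log(s/r)$. The pair maximizes the density, so (6) holds, and both $W$ and $W^\perp$ are balanced on $A$. For $j\notin S$, (7) and Lemma 1(a) give

$$Z(S\cup\{j\})\le\frac{s-\partial_jW}{r+\partial_jW}\le Z(S)\Big(1-\frac{\partial_jW}{2\min\{r,s\}}\Big).$$

For the second inequality, drop $\partial_jW$ from the denominator if $s\le r$. Otherwise drop it from the numerator and use $r+\partial_jW\le2r$.

The smaller of $W$ and $W^\perp$ has density $1/(1+e^{|z|})$, so its exponent in Lemma 3 satisfies $\gamma\log M\ge|z|-\log4$. We apply Lemma 3 to this subspace, with weight zero on the items in $S$, and use $\partial_jW=\partial_jW^\perp$. For all $x_j\ge0$, this gives

$$\sum_{j\notin S}x_j\{Z(S)-Z(S\cup\{j\})\}\ge\frac{Z(S)}{12}\min_{m\ne m'}\sum_{j\in\Delta(m,m')\setminus S}\frac{x_jL_j^\gamma}{L_j-1}. \tag{8}$$

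*The deletion rates.* Call $S$ *good* if $\sum_{j\in\Delta(m,m')\setminus S}w(L_j)\ge192\log M$ for all $m\ne m'$. Subsets of good sets are good. For $t\in\mathbb R$, put

$$\theta_j=\frac{\log L_j}{\log M}\in(0,1],\qquad x_j(t)=\tfrac12\theta_je^{-\theta_j|t|}.$$

Since $e^{\theta u}\ge\min\{1,e^u\}$ for $\theta\in(0,1]$ and all real $u$,

$$\frac{x_j(t)L_j^\gamma}{L_j-1}=\frac{w(L_j)}{2\log M}\,e^{\theta_j(\gamma\log M-|t|)}\ge\frac{w(L_j)}{8\log M}\min\{1,e^{|z|-|t|}\}.$$

Thus, for good $S$ and $x_j=x_j(t)$, the right-hand side of (8) is at least $2Z(S)\min\{1,e^{|z|-|t|}\}$.

Let $Y(t,S)=e^tZ(S)$ if $S$ is good, and $Y(t,S)=0$ otherwise. This function is nonincreasing in $S$. Let $S$ be good. If $t\le0$, then $|z|-|t|\ge z+t=\log Y$. If $t\ge0$ and $Y\le1$, then $|z|\ge t$. Replacing $Z$ by zero on sets that are not good only increases the differences in (8). Therefore, writing $Y=Y(t,S)$,

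$$\sum_{j\notin S}x_j(t)\{Y-Y(t,S\cup\{j\})\}\ge\begin{cases}2Y\min\{1,Y\}&\text{if }t\le0,\\ 2Y&\text{if }t\ge0\text{ and }Y\le1.\end{cases} \tag{9}$$

If $S$ is not good, both sides are zero, so (9) holds for every $S$.

*Random deletion.* Let $\tau_j\in(-\infty,\infty]$ be independent, with

$$P(\tau_j>t)=\exp\Big\{-\int_{-\infty}^tx_j(u)\,du\Big\}.$$

Put $S_t=\{j:\tau_j\le t\}$ and $S_\infty=\{j:\tau_j<\infty\}$. Each $x_j$ has integral one, so $P(j\notin S_\infty)=e^{-1}$. As $700/e>256$, inequality (4) with $\mu=256\log M$ and $\eta=1/4$ gives

$$P(S_\infty\text{ is good})\ge1-\binom M2M^{-8}>\frac12. \tag{10}$$

Let $f(t,S)$ be locally Lipschitz in $t$. Then $Ef(t,S_t)=\sum_Sf(t,S)P(S_t=S)$ is locally Lipschitz. Differentiating this finite sum gives, for almost every $t$,

$$\frac d{dt}Ef(t,S_t)=E\Big[\frac{\partial f}{\partial t}(t,S_t)-\sum_{j\notin S_t}x_j(t)\{f(t,S_t)-f(t,S_t\cup\{j\})\}\Big]. \tag{11}$$

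First take $t\le0$ and $g(t)=EY(t,S_t)$. For all $y\ge0$ we have $y-2y\min\{1,y\}\le\frac12-y$. Hence (9) and (11) give $g'\le\frac12-g$, that is, $(e^tg)'\le e^t/2$. Since $g(t)\le Me^t$, integration over $(-\infty,0]$ yields $g(0)\le1/2$.

Next take $t\ge0$ and $f=\min\{Y,1\}$. Apart from finitely many $t$, no set $S$ has $Y(t,S)=1$. Where $Y>1$, the time derivative of $f$ is zero and the differences in (11) are nonnegative. Where $Y<1$, the expression in square brackets is at most $Y-2Y\le0$ by (9). Consequently,

$$Ef(t,S_t)\le Ef(0,S_0)\le g(0)\le\tfrac12\qquad\text{for all }t\ge0.$$

If $S_\infty$ is good and $t\ge\log M$, then $S_t$ is good and $f(t,S_t)=1$, because $Z\ge1/M$. Thus $P(S_\infty\text{ is good})\le1/2$, which contradicts (10). □

## B. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Add the unused items to one of the three sets, so that the sets partition the items. Then (1) is a three-way array written as a sum of $M$ rank-one terms, and all three factor matrices have full column rank.

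Kruskal (1977) proves the following. Suppose that any $k_i$ columns of the $i$th factor matrix are linearly independent and that $k_1+k_2+k_3\ge2M+2$. Then the array has rank $M$, and its $M$ rank-one terms are unique up to order. Here $k_i=M\ge2$, so the theorem applies. The sum of the entries of the $m$th term is $\pi_m$, and the marginals of the normalized term are the $c_{j,m}$. This proves identifiability.

The Fisher information is $\sum_{\mathbf r}\nabla p(\mathbf r)\nabla p(\mathbf r)^\top/p(\mathbf r)$. A vector in its kernel is a direction $(\dot{\mathbf c},\dot{\boldsymbol\pi})$, with $\sum_m\dot\pi_m=0$, along which every $p(\mathbf r)$ has derivative zero. Write $\mathbf c^m=(c_{1,m},\dots,c_{J,m})$. For a multilinear polynomial $F(\xi_1,\dots,\xi_J)$, we have $EF(\mathbf R)=\sum_m\pi_mF(\mathbf c^m)$. Hence such a direction satisfies

$$\sum_m\big\{\dot\pi_mF(\mathbf c^m)+\pi_m\nabla F(\mathbf c^m)^\top\dot{\mathbf c}^m\big\}=0. \tag{12}$$

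Fix $j$ and $m$. Two of the three sets do not contain $j$. Each provides a multilinear polynomial in its own variables that equals one at $\mathbf c^m$ and zero at the other classes. Their product $F_{j,m}$ is multilinear, does not involve $\xi_j$, and satisfies

$$F_{j,m}(\mathbf c^m)=1,\qquad F_{j,m}(\mathbf c^{m'})=0\ \text{ and }\ \nabla F_{j,m}(\mathbf c^{m'})=0\quad\text{for }m'\ne m. \tag{13}$$

Taking $F=(\xi_j-c_{j,m})F_{j,m}$ in (12) gives $\pi_m\dot c_{j,m}=0$. Thus $\dot{\mathbf c}=0$. Taking $F=F_{j,m}$ then gives $\dot\pi_m=0$. □

*Proof of Theorem 2.* Assign the items independently and uniformly to three groups. For a given group and pair of classes, the expected weight of the separating items in the group is at least $800\log M$. By (4) with $\eta=1/8$, this weight is below $700\log M$ with probability at most $M^{-6}$. Since $3\binom M2M^{-6}<1$, some assignment gives each group a weighted separation of at least $700\log M$. Theorem 1 and Proposition 1 complete the proof. □

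## C. Proofs of Proposition 3 and Theorem 3

*Proof of Proposition 3.* Let $u_0,u_1,v_0,v_1\in\mathbb R^2$ be the Bernoulli distributions with means $0.4$, $0.8$, $0.5$ and $0.2$, respectively. Then

$$u_0+\tfrac13(-1)^yu_1=\tfrac43\,2^{-y}v_y,\qquad y=0,1.$$

The indicator of $\mathcal C$ at $\mathbf x$ equals $|\mathcal C^\perp|^{-1}\sum_{\mathbf y\in\mathcal C^\perp}(-1)^{\mathbf x\cdot\mathbf y}$. Summing over all $\mathbf x\in\mathbb F_2^J$ therefore gives

$$\sum_{\mathbf x\in\mathcal C}3^{-|\mathbf x|}\bigotimes_ju_{x_j}=\frac1{|\mathcal C^\perp|}\sum_{\mathbf y\in\mathcal C^\perp}\bigotimes_j\Big(u_0+\tfrac13(-1)^{y_j}u_1\Big)=\frac{(4/3)^J}{|\mathcal C^\perp|}\sum_{\mathbf y\in\mathcal C^\perp}2^{-|\mathbf y|}\bigotimes_jv_{y_j}.$$

Dividing both sides by their total mass proves the claim. □

*Proof of Theorem 3.* Put $k=\log M/\log L\ge1$. We use the standard estimate $\sum_{i\le n/10}\binom ni\le2^{0.47n}$.

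*Adding classes.* A test with fewer than $M$ classes and separation $d$ can be extended as follows. Add classes that agree with the first class on the old items. For each new class, add $d$ items with response probability $2/3$ in that class and $1/3$ in all others. The separation is still $d$, and no item has more than $L$ levels. The new items are constant on the old classes, so any linear relation among the conditional distributions of those classes persists.

*Part (i).* It suffices to construct at most $M$ classes with the required separation and linearly dependent conditional distributions. Indeed, the coefficients $\mathbf f$ of a nontrivial relation sum to zero. For every $\boldsymbol\pi$, the distribution (1) is then constant along $\boldsymbol\pi+\varepsilon\mathbf f$ for small $\varepsilon$. As the classes are distinct, both conclusions follow. There are three cases.

*Case 1: $k<2$.* Take $L$ classes and $L-2$ identical items with $L$ distinct levels. The vectors $\mathbf c_T$ are the powers $\mathbf c_1^0,\dots,\mathbf c_1^{L-2}$, which do not span $\mathbb R^L$. The separation is $L-2\ge Lk/6$.

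*Case 2: $k\ge2$ and $3\le L<75$.* Let $n=\lfloor\log_2(M-1)\rfloor$, so that $n\ge k/2$. A Hamming ball of radius $n/10$ in $\{1/4,1/2,3/4\}^n$ has at most $2^{0.57n}<(3/2)^n$ points. Greedy selection therefore gives $2^n+1\le M$ points at mutual distances greater than $n/10$. Use them as the response probabilities of $2^n+1$ classes on $n$ items. Their conditional distributions lie in a space of dimension $2^n$, so they are dependent. The separation exceeds $k/20\ge Lk/1500$.

*Case 3: $k\ge2$ and $L\ge75$.* Put $K=\lfloor k/2\rfloor\ge k/4$ and $q=\lfloor L/75\rfloor\ge L/150$. We first find a sparse integer matrix whose kernel has no sparse vectors, by the unique-neighbor argument for expander codes (Sipser and Spielman, 1996).

Let $H$ be a $K\times2K$ matrix in which each column is a sum of four standard basis vectors, all drawn independently and uniformly. For $1\le t\le K/400$, the probability that the $4t$ draws of some $t$ columns occupy at most $2t$ rows is at most

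$$\binom{2K}t\binom K{2t}\Big(\frac{2t}K\Big)^{4t}\le\Big(\frac{8e^3t}K\Big)^t<2^{-t}.$$

Fix an $H$ for which this happens for no such $t$. Any $t$ columns, $1\le t\le K/400$, then have a row that receives exactly one of their draws. Hence every nonzero real vector in $\ker H$ has more than $K/400$ nonzero entries.

Let $n=\dim\ker H\ge K$, and choose $2K-n$ linearly independent rows of $H$. The row sums $s_i$ of $H$ add up to $8K$. By the inequality of arithmetic and geometric means, the product of the chosen row sums is at most $\prod_{i=1}^K(1+s_i)\le9^K$. As a linear form on the grid $\{1,\dots,L\}^{2K}$, a chosen row $i$ takes at most $s_iL$ values. By the pigeonhole principle, some translate of $\ker H$ meets the grid in a set $\Omega$ with

$$(L/9)^n\le L^n9^{-K}\le|\Omega|\le L^{2K}\le M.$$

Take $\Omega$ as the set of classes. For each coordinate $i$, take $q$ items with response probability $\omega_i/(L+1)$ in class $\boldsymbol\omega$. Each item has at most $L$ levels, and the separation exceeds $qK/400\ge Lk/240000$.

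Every $\mathbf c_T$ is the restriction to $\Omega$ of a polynomial of degree at most $2Kq\le2nq$ on an affine space of dimension $n$. These vectors therefore span a space of dimension at most

$$\binom{2nq+n}n\le(3eq)^n<(L/9)^n\le|\Omega|,$$

where we used $27e<75$. The conditional distributions are thus linearly dependent.

*Part (ii).* Let $K=\lfloor\log_2M\rfloor\ge k/2$. A uniformly random $K$-dimensional subspace of $\mathbb F_2^{2K}$ contains a given nonzero word with probability less than $2^{-K}$. At most $2^{0.94K}$ words have weight at most $K/5$. Hence some such subspace $\mathcal C$ has minimum distance greater than $K/5\ge Lk/20$.

For this code, Models I and II both have $2^K\le M$ classes, and they have the same distribution by Proposition 3. If $2^K<M$, extend Model I as above. Add the same new classes to Model II, and give its old classes probability $1/3$ on the new items. In both models, halve the old proportions and divide the remaining mass equally among the new classes. The distributions remain equal. The second model has a class with response probability $0.5$ on item 1 and the first does not, so they are not relabelings of each other. □

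## D. Proof of Proposition 2

*Proof.* Fix $j$ and $m$. For each two-level item $i\ne j$, take the affine function of $\xi_i$ that equals one at $c_{i,m}$ and zero at the other level. Let $F_{j,m}$ be the product of these functions. At every other class at least two factors vanish, so (13) holds. The argument following (13) shows that the Fisher information is positive definite.

A model with two classes and two items that both separate them has five parameters, while its distribution lies in a simplex of dimension three. Its Fisher information is singular. After classes are added as in Appendix C, a null direction remains, in which only the old proportions and the responses of the old classes to the old items vary. □

## E. Proof of Supporting Lemmas

*Proof of Lemma 1.* (a) Let $P$ be the orthogonal projection of $\mathbb R^A$ onto $W$, and let $C$ be multiplication by $\mathbf c_j$. Then $\partial_jW$ is the rank of $(I-P)CP$, and $\partial_jW^\perp$ is the rank of its transpose $PC(I-P)$. This rank is at most that of $P$ and that of $I-P$.

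(b) Let $V=W\cap\mathbb R^{A\setminus B}$. The projection of $W+\mathbf c_jW$ onto $\mathbb R^B$ has image $W|_B+\mathbf c_jW|_B$, and its kernel contains $V+\mathbf c_jV$. Compare dimensions and subtract $\dim W=\dim W|_B+\dim V$.

(c) Let $a$ be the value of $\mathbf c_j$ on $B_\ell$. The projection of $W+\mathbf c_jW$ onto $\mathbb R^{B_\ell}$ has image $W|_{B_\ell}$. Its kernel contains $(\mathbf c_j-a\mathbf 1)W$. This space has dimension $r_W(A\setminus B_\ell)$, because $\mathbf c_j-a\mathbf 1$ vanishes in $A$ exactly on $B_\ell$.

(d) By (5) and (c), $\dim(W\cap\mathbb R^{B_\ell})\ge r_W(B_\ell)-\partial_jW$. Therefore

$$\dim W\ge r_W(B_1)+\sum_{\ell=2}^k\dim(W\cap\mathbb R^{B_\ell})\ge\sum_{\ell=1}^kr_W(B_\ell)-(k-1)\partial_jW.$$

Since $k\le L_j$, the claim follows. □

*Proof of Lemma 2.* Write $A=\{1,\dots,n\}$ and $r=\dim W=\delta n$. We first rescale the coordinates so that the projection onto $W$ has a nearly constant diagonal. This is the scaling of Barthe (1998) and Forster (2002), and we include the short argument.

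Let $U$ be an $n\times r$ matrix whose columns are a basis of $W$. For $\mathbf s\in\mathbb R^n$, put

$$\phi(\mathbf s)=\log\det\{U^\top\operatorname{diag}(e^{s_m})U\}-\delta\sum_ms_m.$$

By the Cauchy–Binet formula, the determinant equals $\sum_I\det(U_I)^2\exp(\sum_{m\in I}s_m)$, where $I$ ranges over the sets of $r$ linearly independent rows. Given $\mathbf s$, relabel so that $s_1\ge\dots\ge s_n$, and choose $I$ greedily in this order. Then $|I\cap\{1,\dots,i\}|=r_W(\{1,\dots,i\})$ for every $i$. Since $W$ is balanced, summation by parts gives

$$\sum_{m\in I}s_m-\delta\sum_ms_m=\sum_{i<n}(s_i-s_{i+1})\big(r_W(\{1,\dots,i\})-\delta i\big)\ge0.$$

So $\phi$ is bounded below by $\min_I\log\det(U_I)^2$. For $\eta>0$, a minimizer of $\phi+\eta\|\mathbf s\|^2$ satisfies

$$\|\nabla\phi\|^2=4\eta^2\|\mathbf s\|^2\le4\eta\{\phi(0)-\inf\phi\}.$$

Moreover, $\partial\phi/\partial s_m=P_{mm}-\delta$, where $P$ is the orthogonal projection onto $\operatorname{diag}(e^{s_m/2})W$. Thus all $P_{mm}$ can be made arbitrarily close to $\delta$.

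For $B\subseteq A$, the principal submatrix $P_B$ has rank $r_W(B)$. Since $2\lambda-\lambda^2\le1$ for each of its nonzero eigenvalues, $r_W(B)\ge\operatorname{tr}(2P_B-P_B^2)$. Sum this over the level sets of $\mathbf c_j$, and use $\operatorname{tr}P=\sum_{m,m'}P_{mm'}^2=r$. Lemma 1(d) then gives

$$(L_j-1)\partial_jW\ge\sum_{(m,m'):\,c_{j,m}\ne c_{j,m'}}P_{mm'}^2.$$

Multiplying by $x_j/(L_j-1)$ and summing over $j$, we obtain

$$\sum_jx_j\partial_jW\ge\Gamma\sum_{m\ne m'}P_{mm'}^2=\Gamma\Big(r-\sum_mP_{mm}^2\Big).$$

As $\eta\to0$, the right-hand side tends to $\Gamma r(1-\delta)$. □

*Proof of Lemma 3.* Denote the minimum in the lemma by $\Gamma$, and write $\partial=\sum_jx_j\partial_j$. If $\gamma=0$, the claim follows from Lemma 2. Otherwise $\delta=M^{-\gamma}/4$, and $\gamma<1$ because $\delta\ge1/M$. Put $\beta=1-\gamma$.

As in Petridis (2012), we pass to a subspace of least relative growth. Choose a nonzero subspace $V\subseteq W$ that minimizes $\varepsilon=\partial V/\dim V$. The minimum exists because the ratio takes finitely many values. Since $\partial W\ge\varepsilon\dim W$, it is enough to show that $\varepsilon\ge\Gamma/6$.

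Let $A_0$ be the set of coordinates at which some vector of $V$ is nonzero, and write $r=r_V$. Then $r(B)\ge1$ for every nonempty $B\subseteq A_0$. By Lemma 1(b) and the minimality of $\varepsilon$,

$$\partial(V|_B)\le\partial V-\partial(V\cap\mathbb R^{A_0\setminus B})\le\varepsilon\,r(B)\qquad\text{for all }B\subseteq A_0. \tag{14}$$

Applying (6) to $W$ gives $r(A_0)=\dim V\le\delta|A_0|\le|A_0|^\beta/4$. Choose a nonempty $A\subseteq A_0$ that is minimal under inclusion subject to

$$r(A)\le|A|^\beta/4.$$

By minimality, $r(B)\ge(|B|/|A|)^\beta r(A)$ for every $B\subseteq A$.

For each item $j$, let $E_j$ be a largest level set of $\mathbf c_j$ in $A$, and put $p_j=|E_j|/|A|\in[1/L_j,1]$. By Lemma 1(c),

$$\frac{\partial_j(V|_A)}{r(A)}\ge p_j^\beta+(1-p_j)^\beta-1\ge p_j^\beta-p_j\ge(1-p_j)\frac{L_j^\gamma-1}{L_j-1}. \tag{15}$$

The last step holds because $p^\beta-p$ is concave and equality holds at $p=1/L_j$ and $p=1$.

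Put

$$y_j=x_j\frac{L_j^\gamma-1}{L_j-1},\qquad u(m)=\sum_{j:\,m\notin E_j}y_j\quad(m\in A).$$

The average of $u$ over $A$ is $\sum_jy_j(1-p_j)$, which is at most $\varepsilon$ by (14) and (15). Hence the set $A'=\{m\in A:u(m)\le2\varepsilon\}$ has at least $|A|/2$ elements.

If item $j$ separates two classes of $A'$, at least one of them lies outside $E_j$. For distinct $m,m'\in A'$, it follows that

$$\sum_{j\in\Delta(m,m')}\frac{x_j}{L_j-1}\ge\Gamma-\sum_{j\in\Delta(m,m')}y_j\ge\Gamma-u(m)-u(m')\ge\Gamma-4\varepsilon. \tag{16}$$

If $\Gamma\le4\varepsilon$, we are done. Otherwise, choose a nonempty $A''\subseteq A'$ that minimizes $r(A'')/|A''|$. The subspace $V|_{A''}$ is nonzero and balanced on $A''$. Its density is at most $1/2$, because $r(A')\le r(A)\le|A|/4\le|A'|/2$. Lemma 2, together with (14) and (16), gives

$$\varepsilon\,r(A'')\ge\partial(V|_{A''})\ge\tfrac12(\Gamma-4\varepsilon)\,r(A'').$$

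Therefore $\varepsilon\ge\Gamma/6$. □
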